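# An Elementary Proof of the Clarke Coderivative Formula for the Frontier Map in Multi-objective Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** Toan and Thuy described the Clarke coderivative of the frontier map of a multi-objective parametric optimal control problem by an adjoint system. The problem has smooth data, a nonlinear state equation and a convex control constraint. We give a short, self-contained proof of their theorem by eliminating the state and using one first-order expansion of the cost. The proof needs only part of their hypotheses. For nonnegative weights, the adjoint system is necessary under the domination property, an upper Lipschitzian selection of dominating efficient points and Fréchet normal regularity of the frontier map. It is sufficient under an upper Lipschitzian selection of the processes with a given cost.

**Keywords** Multi-objective parametric optimal control · Frontier map · Clarke coderivative · Fréchet coderivative · Reduced cost · Adjoint equation

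**Mathematics Subject Classification** 49J53 · 49K15 · 49K40 · 90C29 · 90C31

## 1 Introduction

Control problems with several objectives arise whenever a system is judged by conflicting criteria, as in energy management (see [1]). The place of the optimal value is then taken by the set of efficient values. The frontier map records how this set depends on the parameters of the problem.

Toan and Thuy studied this map for linear state equations in [14] and for nonlinear ones in [15]. The main result of the latter paper, [15, Theorem 4.1], describes its Clarke coderivative by an adjoint system.

For general vector optimization problems, the frontier map has been differentiated both in the primal space (see [13] and, recently, [3]) and in the dual space (see [2, 5–7, 17]). The proof in [15], which is the only earlier one known to us, takes the dual route and treats the state equation as a constraint. It computes the Clarke normal cone to the graph of the feasible map from inverse image theorems [8, 18] and an intersection rule [11]. It then carries the result to the map of attainable values, to the sum of that map with the ordering cone, and finally to the frontier map. Clarke normal cones are not monotone under inclusion of sets, so each passage costs a regularity hypothesis.

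In this paper we regard the state as a function of the control and the parameter. The only constraint left is a fixed convex set, and both halves of the theorem follow from a first-order expansion of the cost. Necessity comes from evaluating the expansion along segments, and sufficiency from evaluating it along a selection. No calculus of normal cones and no surjectivity theorem is used. The epi-Lipschitzian property of the control set, the constraint qualification and five of the six regularity hypotheses on graphs in [15] turn out to be unnecessary.

The individual devices are known. Computing the derivative of a reduced cost by an adjoint state is classical (see [16]). Our Theorem 3.1 is a vector analogue, for a fixed convex constraint, of results of Mordukhovich, Nam and Yen [9, Theorems 1 and 2]. Qui and Wachsmuth [10] combined those results with a reduced cost for scalar elliptic control problems. The two selections are used here much as in [15, Propositions 3.2 and 3.3]; see also [5–7]. Our contribution is to show that, once the state is eliminated, these devices alone prove the whole theorem.

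Section 2 states the problem and the definitions. Section 3 treats a programming problem with a fixed convex constraint. Section 4 proves the main theorem and gives an example which [15] does not cover.

## 2 Problem Formulation and Auxiliary Results

We first describe the control problem, then the multifunctions attached to it, and then the few tools that we need.

### 2.1 Control Problem

Let $1<p<\infty$ and $1/p+1/q=1$. Put
$$X=W^{1,p}([0,1],\mathbb R^n),\qquad U=L^p([0,1],\mathbb R^m),\qquad W=\mathbb R^n\times L^p([0,1],\mathbb R^k).$$
The norm of $X$ is $|x(0)|+\|\dot x\|_p$, and products of these spaces carry the sum norm. The dual of $L^p$ is identified with $L^q$. For a parameter $w=(\alpha,\theta)\in W$, consider the problem
$$\operatorname{Min}_{\mathbb R^s_+}J(x,u,\theta)\tag{1}$$
over the pairs $(x,u)\in X\times U$ satisfying
$$\dot x(t)=\varphi(t,x(t))+B(t)u(t)+T(t)\theta(t)\quad\text{a.e. }t\in[0,1],\tag{2}$$
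$$x(0)=\alpha,\tag{3}$$
$$u\in\mathcal U.\tag{4}$$
Here $\mathcal U\subset U$ is convex, $B(t)$ and $T(t)$ are $n\times m$ and $n\times k$ matrices, and $J=(J^1,\dots,J^s)$ with
$$J^i(x,u,\theta)=g^i(x(1))+\int_0^1L^i(t,x(t),u(t),\theta(t))\,dt.$$
For $E\subset\mathbb R^s$, the set $\operatorname{Min}_{\mathbb R^s_+}E$ consists of the points $y$ with $E\cap(y-\mathbb R^s_+)=\{y\}$.

### 2.2 Reformulation as a Parametric Optimization Problem

As in [15], let $H_K(w)$ be the set of pairs satisfying (2)–(4), and put
$$F(w)=\{J(x,u,\theta):(x,u)\in H_K(w)\},\qquad \tilde H_K(w,y)=\{(x,u)\in H_K(w):J(x,u,\theta)=y\}.$$
The *frontier map* $\mathcal F$ and the map $\hat{\mathcal F}$ of dominating efficient points are
$$\mathcal F(w)=\operatorname{Min}_{\mathbb R^s_+}F(w),\qquad \hat{\mathcal F}(w,y)=\mathcal F(w)\cap(y-\mathbb R^s_+).\tag{5}$$
The *domination property* holds for $F$ around $\bar w$ if $F(w)\subset\mathcal F(w)+\mathbb R^s_+$ for all $w$ near $\bar w$.

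### 2.3 Some Facts from Variational and Real Analysis

Let $E$ be a subset of a normed space and let $\bar z\in E$. The *Fréchet normal cone* $\hat N(\bar z;E)$ consists of the continuous linear functionals $z^*$ with
$$\langle z^*,z-\bar z\rangle\le o(\|z-\bar z\|)\quad\text{as }z\to\bar z\text{ in }E.$$
A vector $h$ is a *Clarke tangent* if, whenever $t_j\downarrow0$ and $z_j\to\bar z$ in $E$, there are $h_j\to h$ with $z_j+t_jh_j\in E$. The *Clarke normal cone* $N_C(\bar z;E)$ consists of the functionals that are nonpositive on all Clarke tangents. Taking $z_j=\bar z$ shows that $\hat N(\bar z;E)\subset N_C(\bar z;E)$. For convex $E$ we write
$$N(\bar z;E)=\{z^*:\langle z^*,z-\bar z\rangle\le0\text{ for all }z\in E\}.$$

Let $G:W\rightrightarrows\mathbb R^s$ and $(\bar w,\bar y)\in\operatorname{gph}G$. The *Fréchet coderivative* $\hat D^*G(\bar w,\bar y)(y^*)$ is the set of $w^*$ such that $(w^*,-y^*)\in\hat N((\bar w,\bar y);\operatorname{gph}G)$, that is,
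$$\langle w^*,w-\bar w\rangle\le\langle y^*,y-\bar y\rangle+o(\|w-\bar w\|+|y-\bar y|)\quad\text{for }y\in G(w).\tag{6}$$
The *Clarke coderivative* $D_C^*G(\bar w,\bar y)(y^*)$ is defined with $N_C$ in place of $\hat N$. Thus
$$\hat D^*G(\bar w,\bar y)(y^*)\subset D^*_CG(\bar w,\bar y)(y^*).\tag{7}$$
One calls $G$ *Fréchet normally regular* at $(\bar w,\bar y)$ if the two normal cones to its graph coincide there. In that case (7) is an equality.

A multifunction $G$ between normed spaces *admits a local upper Lipschitzian selection* at $(\bar a,\bar b)\in\operatorname{gph}G$ if there is $\kappa\ge0$ with the following property: for each $a$ near $\bar a$ with $G(a)\neq\emptyset$, one can choose $b\in G(a)$ with $\|b-\bar b\|\le\kappa\|a-\bar a\|$.

We use three textbook facts. See [12, Appendix C] for the first two and [4, Theorem 4.9] for the third.

**(F1)** Let $\Phi:[0,1]\times\mathbb R^n\to\mathbb R^n$ be measurable in $t$ and Lipschitzian in $x$ on each ball, uniformly for a.e. $t$, and let $\Phi(\cdot,0)$ be integrable. Then $\dot x=\Phi(t,x)$, $x(0)=\alpha$ has a unique maximal solution. This solution is defined on all of $[0,1]$ if it is bounded, or if $\Phi$ is affine in $x$.

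**(F2)** (Gronwall) If $a,l\ge0$ and a continuous function $\rho\ge0$ satisfies $\rho(t)\le a+l\int_0^t\rho$ on $[0,\tau]$, then $\rho(t)\le ae^{lt}$ on $[0,\tau]$.

**(F3)** A sequence tending to $0$ in $L^p$ has a subsequence which tends to $0$ a.e. and is dominated by a single function in $L^p$.

## 3 Sensitivity Analysis in Multi-objective Programming Problems

In this section $W$ and $U$ are arbitrary normed spaces, $\mathcal U\subset U$ is convex, and $f$ maps a set $D\subset W\times U$ into $\mathbb R^s$. Put
$$S(w,y)=\{u\in\mathcal U:(w,u)\in D,\ f(w,u)=y\},\qquad F(w)=\{y:S(w,y)\ne\emptyset\},\tag{8}$$
and define $\mathcal F$ and $\hat{\mathcal F}$ by (5).

**Theorem 3.1** *Let $f$ be Fréchet differentiable at $(\bar w,\bar u)\in\operatorname{int}D$, where $\bar u\in\mathcal U$ and $\bar y=f(\bar w,\bar u)\in\mathcal F(\bar w)$. For $y^*\in\mathbb R^s_+$, put*
$$\bar w^*=\nabla_wf(\bar w,\bar u)^*y^*,\qquad \bar u^*=-\nabla_uf(\bar w,\bar u)^*y^*.$$

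*(i) Suppose that the domination property holds for $F$ around $\bar w$ and that $\hat{\mathcal F}$ admits a local upper Lipschitzian selection at $(\bar w,\bar y,\bar y)$. If $w^*\in\hat D^*\mathcal F(\bar w,\bar y)(y^*)$, then $w^*=\bar w^*$ and $\bar u^*\in N(\bar u;\mathcal U)$.*

*(ii) Suppose that $S$ admits a local upper Lipschitzian selection at $(\bar w,\bar y,\bar u)$. If $\bar u^*\in N(\bar u;\mathcal U)$, then $\bar w^*\in\hat D^*\mathcal F(\bar w,\bar y)(y^*)$.*

*Proof* Both parts rest on the expansion
$$\langle y^*,f(w,u)-\bar y\rangle=\langle\bar w^*,w-\bar w\rangle-\langle\bar u^*,u-\bar u\rangle+o(\|w-\bar w\|+\|u-\bar u\|).\tag{9}$$

(i) Fix $h\in W$ and $u\in\mathcal U$. For small $\varepsilon>0$, put
$$w_\varepsilon=\bar w+\varepsilon h,\qquad y_\varepsilon=f\big(w_\varepsilon,\bar u+\varepsilon(u-\bar u)\big).$$
Then $y_\varepsilon\in F(w_\varepsilon)$ by convexity of $\mathcal U$, and $y_\varepsilon-\bar y=O(\varepsilon)$. By domination, $\hat{\mathcal F}(w_\varepsilon,y_\varepsilon)$ is nonempty. The selection therefore gives $y'_\varepsilon\in\mathcal F(w_\varepsilon)$ with $y_\varepsilon-y'_\varepsilon\in\mathbb R^s_+$ and $y'_\varepsilon-\bar y=O(\varepsilon)$. Using in turn (6), $y^*\in\mathbb R^s_+$ and (9), we get
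$$\begin{aligned}\varepsilon\langle w^*,h\rangle&\le\langle y^*,y'_\varepsilon-\bar y\rangle+o(\varepsilon)\le\langle y^*,y_\varepsilon-\bar y\rangle+o(\varepsilon)\\&=\varepsilon\langle\bar w^*,h\rangle-\varepsilon\langle\bar u^*,u-\bar u\rangle+o(\varepsilon).\end{aligned}$$
Hence $\langle w^*-\bar w^*,h\rangle+\langle\bar u^*,u-\bar u\rangle\le0$ for all $h\in W$ and $u\in\mathcal U$. Taking $u=\bar u$ gives $w^*=\bar w^*$. Taking $h=0$ gives $\bar u^*\in N(\bar u;\mathcal U)$.

(ii) Let $y\in\mathcal F(w)$, with $\delta=\|w-\bar w\|+|y-\bar y|$ small. Since $y\in F(w)$, the selection gives $u\in\mathcal U$ with $f(w,u)=y$ and $\|u-\bar u\|\le\kappa\delta$. By (9),
$$\langle\bar w^*,w-\bar w\rangle-\langle y^*,y-\bar y\rangle=\langle\bar u^*,u-\bar u\rangle+o(\delta)\le o(\delta).$$
This is (6) for $\bar w^*$. □

## 4 Sensitivity Analysis in Multi-objective Optimal Control Problems

We return to the problem (1)–(4), under the following assumptions.

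**(A1)** Each $g^i$ is of class $C^1$. Each $L^i(t,\zeta)$, where $\zeta=(x,u,\theta)\in\mathbb R^{n+m+k}$, is measurable in $t$ and, for a.e. $t$, of class $C^1$ in $\zeta$. The functions $L^i(\cdot,0)$ are integrable, and there is $c>0$ such that the gradients in $\zeta$ satisfy $|\nabla L^i(t,\zeta)|\le c(1+|\zeta|^{p-1})$.

**(A2)** $B$ and $T$ are measurable and essentially bounded.

**(A3)** The function $\varphi(t,x)$ is measurable in $t$ and, for a.e. $t$, of class $C^1$ in $x$, with $\varphi(\cdot,0)\in L^p$. For each $M>0$ there is $l_M$ such that the Jacobian matrix $\varphi_x$ satisfies
$$|\varphi_x(t,x)|\le l_M,\qquad|\varphi_x(t,x)-\varphi_x(t,x')|\le l_M|x-x'|$$
for a.e. $t$ and all $|x|,|x'|\le M$.

Fix $\bar w=(\bar\alpha,\bar\theta)$ and $(\bar x,\bar u)\in H_K(\bar w)$. Write $\bar\zeta=(\bar x,\bar u,\bar\theta)$, $\bar y=J(\bar\zeta)$ and $A(t)=\varphi_x(t,\bar x(t))$. For $y^*\in\mathbb R^s$, put
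$$\gamma=\sum_{i=1}^sy_i^*\nabla g^i(\bar x(1)),\qquad(\ell_x,\ell_u,\ell_\theta)(t)=\sum_{i=1}^sy_i^*\nabla L^i(t,\bar\zeta(t)).$$
Then $A\in L^\infty$, and $\ell_x,\ell_u,\ell_\theta\in L^q$ because $(p-1)q=p$. The main result is as follows.

**Theorem 4.1** *Let (A1)–(A3) hold, let $\bar y\in\mathcal F(\bar w)$, and let $y^*\in\mathbb R^s_+$. For $(\alpha^*,\theta^*)\in\mathbb R^n\times L^q([0,1],\mathbb R^k)$, consider the following condition.*

*(C) There are $\psi\in W^{1,q}([0,1],\mathbb R^n)$ and $u^*\in N(\bar u;\mathcal U)$ such that*
$$\alpha^*=\gamma+\int_0^1\ell_x\,dt-\int_0^1A^\top\psi\,dt,\tag{10}$$
$$\psi(1)=-\gamma,\tag{11}$$
$$\big(\dot\psi+A^\top\psi,\ B^\top\psi-u^*,\ \theta^*+T^\top\psi\big)=(\ell_x,\ell_u,\ell_\theta)\quad\text{a.e. on }[0,1].\tag{12}$$

*(i) Suppose that the domination property holds for $F$ around $\bar w$, that $\hat{\mathcal F}$ admits a local upper Lipschitzian selection at $(\bar w,\bar y,\bar y)$, and that $\mathcal F$ is Fréchet normally regular at $(\bar w,\bar y)$. Then (C) is necessary for $(\alpha^*,\theta^*)\in D_C^*\mathcal F(\bar w,\bar y)(y^*)$.*

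*(ii) Suppose that $\tilde H_K$ admits a local upper Lipschitzian selection at $(\bar w,\bar y,(\bar x,\bar u))$. Then (C) is sufficient for $(\alpha^*,\theta^*)\in D_C^*\mathcal F(\bar w,\bar y)(y^*)$.*

At an interior point of $\mathcal U$ the normal cone is $\{0\}$. This gives the next statement, which contains [15, Corollary 4.1].

**Corollary 4.1** *If, in addition, $\bar u\in\operatorname{int}\mathcal U$, then Theorem 4.1 holds with $u^*=0$ in (C).*

**Remark 4.1** Theorem 4.1 contains [15, Theorem 4.1]. The growth conditions imposed there imply (A1), and the measurability of $\varphi$ in $t$ is used there tacitly. The function $\psi$ is called $y$ there. The term $A^\top\psi$, which comes from the adjoint of the linearized equation, is written there as $\varphi_xy$, without a transposition sign. The following hypotheses of [15] are not needed:

- that $\mathcal U$ be closed and epi-Lipschitzian at $\bar u$, and that the qualification condition [15, (32)] hold;
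- that $F$, $F+\mathbb R^s_+$ and $\mathcal F+\mathbb R^s_+$ be tangentially regular;
- that $F$ and $H_K$ be Fréchet normally regular;
- that all components of $y^*$ be strictly positive.

To prove the theorem we eliminate the state. By (F1), for each $(w,u)\in W\times U$ the equations (2)–(3) have at most one solution $x\in X$. Let $D$ be the set of pairs for which this solution exists, and define the *reduced cost*
$$f(w,u)=J(x,u,\theta),\qquad(w,u)\in D.$$
The three lemmas below assume (A1)–(A3) and compute the derivative of $f$ by standard arguments, which we give in full. Write $\Delta x=x-\bar x$, and similarly for $\alpha$, $\theta$ and $u$. Put
$$d=|\Delta\alpha|+\|\Delta\theta\|_p+\|\Delta u\|_p,\qquad M=\|\bar x\|_\infty+1.$$

**Lemma 4.1** *There is $C\ge1$ such that $Cd<1$ implies $(w,u)\in D$ and $\|\Delta x\|_\infty\le Cd$.*

*Proof* Put $b=1+\|B\|_\infty+\|T\|_\infty$ and $C=be^{l_M}$. Let $Cd<1$ and let $x$ be the maximal solution of (2)–(3). Note that $|x(0)|<M$. On any interval $[0,\tau]$ where $|x|\le M$, we have
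$$|\Delta x(t)|\le bd+l_M\int_0^t|\Delta x(\sigma)|\,d\sigma.$$
By (F2), $|\Delta x|\le Cd<1$ on this interval, and so $|x(\tau)|<M$. Hence there is no first time at which $|x|=M$. By (F1), $x$ is defined on $[0,1]$, and the estimate holds throughout. Finally, $|\varphi(t,x(t))|\le|\varphi(t,0)|+l_MM$, so (2) gives $\dot x\in L^p$. □

**Lemma 4.2** *For each $i$, as $h\to0$ in $L^p([0,1],\mathbb R^{n+m+k})$,*
$$\int_0^1\big|L^i(t,\bar\zeta+h)-L^i(t,\bar\zeta)-\langle\nabla L^i(t,\bar\zeta),h\rangle\big|\,dt=o(\|h\|_p).$$

*Proof* Write the integrand as $\rho_h(t)|h(t)|$, with $\rho_h(t)=0$ where $h(t)=0$. By Hölder's inequality it suffices to show that $\|\rho_h\|_q\to0$. By (F3), it is enough to do so along sequences $h_j\to0$ a.e. with $|h_j|\le\omega\in L^p$. For such a sequence, $\rho_{h_j}\to0$ a.e. by differentiability of $L^i(t,\cdot)$. The mean value theorem and (A1) give
$$\rho_{h_j}\le2c\big(1+(|\bar\zeta|+\omega)^{p-1}\big)\in L^q.$$
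The dominated convergence theorem finishes the proof. □

By (F1) with time reversed, the linear *adjoint equation*
$$\dot\psi+A^\top\psi=\ell_x,\qquad\psi(1)=-\gamma\tag{13}$$
has a unique solution $\psi$ on $[0,1]$. It belongs to $W^{1,q}$ because $\ell_x\in L^q$.

**Lemma 4.3** *The reduced cost $f$ is Fréchet differentiable at $(\bar w,\bar u)$. For each $y^*\in\mathbb R^s$, with $\psi$ given by (13),*
$$\nabla_wf(\bar w,\bar u)^*y^*=\big(-\psi(0),\ \ell_\theta-T^\top\psi\big),\qquad\nabla_uf(\bar w,\bar u)^*y^*=\ell_u-B^\top\psi.$$

*Proof* Lemmas 4.1 and 4.2 and the differentiability of the $g^i$ give
$$\langle y^*,f(w,u)-\bar y\rangle=\langle\gamma,\Delta x(1)\rangle+\int_0^1\big(\langle\ell_x,\Delta x\rangle+\langle\ell_u,\Delta u\rangle+\langle\ell_\theta,\Delta\theta\rangle\big)dt+o(d).\tag{14}$$
By (2), (A3) and Lemma 4.1,
$$\Delta\dot x=A\Delta x+B\Delta u+T\Delta\theta+r,\qquad|r(t)|\le l_M|\Delta x(t)|^2\le l_MC^2d^2.$$
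Together with (13), this yields
$$\frac{d}{dt}\langle\psi,\Delta x\rangle=\langle\ell_x,\Delta x\rangle+\langle\psi,B\Delta u+T\Delta\theta+r\rangle.$$
Integrating over $[0,1]$, we obtain
$$\langle\gamma,\Delta x(1)\rangle+\int_0^1\langle\ell_x,\Delta x\rangle\,dt=-\langle\psi(0),\Delta\alpha\rangle-\int_0^1\langle\psi,B\Delta u+T\Delta\theta\rangle\,dt+O(d^2).$$
So (14) becomes
$$\langle y^*,f(w,u)-\bar y\rangle=-\langle\psi(0),\Delta\alpha\rangle+\int_0^1\big(\langle\ell_\theta-T^\top\psi,\Delta\theta\rangle+\langle\ell_u-B^\top\psi,\Delta u\rangle\big)dt+o(d).$$
Taking for $y^*$ the coordinate vectors shows that each component of $f$ is Fréchet differentiable. For general $y^*$, the same expansion gives the stated formulas. □

*Proof of Theorem 4.1* By Lemmas 4.1 and 4.3, Theorem 3.1 applies to the reduced cost, with
$$\bar w^*=\big(-\psi(0),\ \ell_\theta-T^\top\psi\big),\qquad\bar u^*=B^\top\psi-\ell_u.$$
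The map $F$ in (8) is that of Sect. 2.2, and $S(w,y)$ is the projection of $\tilde H_K(w,y)$ onto $U$.

Equation (11) and the first component of (12) say that $\psi$ solves (13). The right side of (10) then equals $-\psi(1)+\int_0^1\dot\psi\,dt=-\psi(0)$. The other two components of (12) say that $u^*=\bar u^*$ and $\theta^*=\ell_\theta-T^\top\psi$. Hence
$$\text{(C)}\iff(\alpha^*,\theta^*)=\bar w^*\ \text{ and }\ \bar u^*\in N(\bar u;\mathcal U).\tag{15}$$

In (i), the Clarke and Fréchet coderivatives of $\mathcal F$ coincide, so the claim follows from Theorem 3.1(i). In (ii), the control component of the selection of $\tilde H_K$ is a local upper Lipschitzian selection of $S$, so the claim follows from Theorem 3.1(ii) and (7). □

We close with an example in which the control has pointwise bounds.

**Example 4.1** Let $n=m=k=1$, $p=s=2$ and $\mathcal U=\{u\in L^2:0\le u\le1\text{ a.e.}\}$. This set has empty interior, so it is nowhere epi-Lipschitzian and [15, Theorem 4.1] does not apply. Consider
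$$\dot x=\sin x+u+\theta,\quad x(0)=\alpha,\qquad J^1=x(1)-\int_0^1\sin x\,dt,\quad J^2=-\int_0^1u\,dt,$$
at $\bar w=0$, $\bar x=0$, $\bar u=0$, $\bar y=0$. Assumptions (A1)–(A3) hold, and the state exists for all $(w,u)$. With $\lambda(w)=\alpha+\int_0^1\theta\,dt$, the state equation gives
$$F(w)=\mathcal F(w)=\{(\lambda(w)+a,-a):0\le a\le1\}.$$
Thus the domination property holds. The graph of $\mathcal F$ is closed and convex, so $\mathcal F$ is Fréchet normally regular. The choice $a=\max\{0,-y_2\}$ gives a local upper Lipschitzian selection of $\hat{\mathcal F}(w,y)$. The constant control $u\equiv-y_2$ and its state give one of $\tilde H_K(w,y)$, by Lemma 4.1 and the bound $|\dot x|\le|x|+|u|+|\theta|$.

Here $A=1$, $\gamma=y_1^*$ and $(\ell_x,\ell_u,\ell_\theta)=(-y_1^*,-y_2^*,0)$. Therefore $\psi\equiv-y_1^*$ and $\bar u^*\equiv y_2^*-y_1^*$. By Theorem 4.1 and (15), for $y^*\in\mathbb R^2_+$,
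$$D_C^*\mathcal F(0,0)(y^*)=\begin{cases}\{(y_1^*,\,y_1^*\mathbf 1)\}&\text{if }y_2^*\le y_1^*,\\ \emptyset&\text{otherwise,}\end{cases}$$
where $\mathbf 1$ is the constant function equal to $1$.
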